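\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{Sharp Near-Convexity and Second-Order Radial Reconstruction for Energy-Form Full Conformal Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Full conformal prediction (FullCP) regions built from a convex energy-form score are known to be star-shaped about a Fr\'echet minimizer, although they need not be convex. This note shows that the set of star centers fills almost all of the convex hull. For the power distance with $1<\beta\le2$, $m$ observations and vote threshold $k<m$, shrinking the hull by a fraction at most $121/b^2$, where $b=1+(\beta-1)(m-k)$, leaves only star centers. For $1\le\beta\le2$, the Hausdorff distance from the region to its hull is at most an absolute constant times $(m-k)^{-1/2}b^{-3/2}$ times its diameter. Both bounds hold for every data set in every dimension, and for $\beta<2$ a two-cluster construction attains both up to absolute constants. At a fixed significance level, the worst-case convexification error therefore has order $m^{-2}$ for $1<\beta<2$ and order $m^{-1/2}$ for $\beta=1$. Sampling from a density restores the bound $O(m^{-2})$ at $\beta=1$. Finally, certified reconstruction to accuracy $\tau$ is obtained from $O(\tau^{-(d-1)/2})$ directions in place of order $\tau^{-(d-1)}$.
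\end{abstract}

\section{Introduction}

A full conformal prediction (FullCP) region consists of the candidate responses that pass a rank test against the observed sample. Exchangeability guarantees its coverage \citep{vgs} but says nothing about its shape. This note asks how far the region can be from a convex set when the nonconformity measure is an empirical energy-form score and there are no covariates.

The starting point is Theorem~1 of \citet{feng}. It describes the region $\Gamma$ as the set of points lying in at least $k$ of $m$ comparison sets, all of which contain a Fr\'echet minimizer $c$. If the comparison sets are convex, $\Gamma$ is star-shaped about $c$. Feng also gives a nonconvex example, and finds in simulations that nonconvexity is frequent but shallow. The theorem does not bound its depth, nor the size of the \emph{kernel}
\[
\ker\Gamma=\{x:[x,t]\subseteq\Gamma\text{ for all }t\in\Gamma\}.
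\]
The kernel is always convex, and it equals $\conv\Gamma$ exactly when $\Gamma$ is convex.

Here the conclusion $c\in\ker\Gamma$ is strengthened to
\begin{equation}\label{eq:goal}
c+(1-\theta)(\conv\Gamma-c)\subseteq\ker\Gamma,
\end{equation}
with $\theta$ of order $m^{-2}$. The reason is that the comparison sets are sublevel sets of leave-one-out sums. The curvature of each sum grows with the sample, whereas the gradients of two sums differ by only two terms. The corners of $\partial\Gamma$ thus have angles of order $m^{-1}$, and their effect on convexity is quadratic in the angle.

There are three contributions. First, Theorem~\ref{thm:kernel} places an explicit sublevel set in the kernel under Feng's hypotheses alone, and proves \eqref{eq:goal} for general dissimilarities with curvature. Second, for power distances, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the worst-case order of $\theta$ and of the Hausdorff distance to the hull, jointly in $m$, $k$ and $\beta$. Third, Theorem~\ref{thm:recon} halves the exponent in the number of directions used by Feng's certified reconstruction, and extends certification to $\beta=1$ when $c$ is not an observation.

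Besides Feng's theorem, the closest result is the sandwiching lemma of \citet[Lemma~3]{lrw}, which traps a kernel-density conformal region between two level sets. Its argument is reused below. On its own it gives a relative gap of order $m^{-1}$ for $\beta>1$ and does not address star centers. Interval properties of univariate regions are discussed by \citet{hong} and \citet{toccaceli}. Root finding for conformal sets is due to \citet{nt}, and directional reconstruction with convex fits to \citet{jn}. The bounds here quantify the error of passing to the convex hull. Two ideas are borrowed from work on the geometric median: a sum of distances has at most one direction of weak curvature \citep{cohen}, and its curvature is controlled by the spread of the data away from a line \citep{ms}. The exponent $(d-1)/2$ is classical for polytopal approximation of a single convex body \citep{dudley,bi}, as is enclosure by chords and tangents \citep{rote}.

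Section~\ref{sec:kernel} treats general dissimilarities and Section~\ref{sec:power} power distances. Section~\ref{sec:lower} gives the matching examples, and Section~\ref{sec:recon} the reconstruction. Sections~\ref{sec:scope} and~\ref{sec:discussion} cover limitations and interpretation. Appendices A--C contain the longer calculations.

\section{Score-Induced Geometry of the Kernel}\label{sec:kernel}

Let $y_1,\dots,y_m\in\R^d$. Let $\rho$ be a symmetric dissimilarity that is constant on the diagonal and nowhere smaller than that constant. Subtracting the constant changes no comparison, so assume $\rho\ge0$ and $\rho(x,x)=0$. The energy-form score of $y$ against $z_1,\dots,z_m$ is
\[
\frac1m\sum_{r}\rho(z_r,y)-\frac1{2m^2}\sum_{r,s}\rho(z_r,z_s).
\]
For a candidate $t$, let $\alpha_j(t)$ and $\alpha(t)$ be the scores of $y_j$ and of $t$ against the other $m$ members of $(y_1,\dots,y_m,t)$. Put
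\[
\rho_i=\rho(\cdot,y_i),\qquad F=\sum_{i=1}^m\rho_i,\qquad G_j=F-\rho_j,\qquad d_j=F(y_j).
\]
By \citet[Theorem~1(i)]{feng}, $\alpha_j(t)-\alpha(t)=\frac{m+1}{m^2}\{d_j-G_j(t)\}$. The FullCP region at level $\varepsilon$ is therefore
\[
\Gamma=\{t:t\in I_j\text{ for at least $k$ indices }j\},\qquad I_j=\{G_j\le d_j\},\qquad k=\lfloor(m+1)\varepsilon\rfloor .
\]
Throughout, $1\le k\le m$, $F$ has a minimizer $c$, and the observations are labeled so that
\[
d_1\ge d_2\ge\dots\ge d_m .
\]
Two facts are used repeatedly.
\begin{enumerate}[label=(V\arabic*),leftmargin=3em]
\item If $F(t)\le d_j$, then $t\in I_j$. Hence $\{F\le d_k\}\subseteq I_1\cap\dots\cap I_k\subseteq\Gamma$. In particular, $c,y_k,\dots,y_m\in\Gamma$.
\item If $x\in\Gamma$ and $z\notin\Gamma$, then some $I_l$ contains $x$ but not $z$, because $x$ has more votes.
\end{enumerate}

Write
\[
K=\conv\Gamma,\qquad \omega=\sup_{x,y\in\Gamma}\rho(x,y),\qquad \Lambda=d_k-F(c),
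\]
and let $\theta(\Gamma)$ be the infimum of those $\theta\in[0,1]$ for which \eqref{eq:goal} holds. Star-shapedness about $c$ is the case $\theta=1$. A function $G$ is $\mu$-strongly convex on $K$ if $G-\frac\mu2\|\cdot\|^2$ is convex there.

\begin{theorem}[The kernel of an energy-form FullCP region]\label{thm:kernel}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item If every $I_j$ is convex, then
\[
c\in\{F\le\max(d_m,d_k-\omega)\}\subseteq\ker\Gamma\subseteq\Gamma\subseteq\{F\le d_k+\omega\}.
\]
\item Suppose that, for every $j$, the function $\rho_j$ is convex on $\R^d$ and has a subgradient of norm at most $L$ at each point of $K\setminus I_j$, and that $G_j$ is $\mu$-strongly convex on $K$. If $\mu,\Lambda>0$, then
\[
\theta(\Gamma)\le\frac{2L^2}{\mu\Lambda}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For part (i), any $t\in\Gamma$ lies in some $I_j$ with $j\ge k$. For every such $j$, (V1) gives $y_j\in\Gamma$, so
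\begin{equation}\label{eq:sandwich}
F(t)\le d_j+\rho(t,y_j)\le d_j+\omega\le d_k+\omega .
\end{equation}
This proves the last inclusion, by the argument of \citet{lrw}.

Now let $F(x)\le\max(d_m,d_k-\omega)$ and $t\in\Gamma$. By convexity, it suffices to find $k$ comparison sets containing both points. If $F(x)\le d_m$, then $x$ lies in every $I_j$. If $F(t)\le d_k$, both points lie in $I_1,\dots,I_k$. In the remaining case $F(x)\le d_k-\omega<F(t)-\omega$, and every $I_j$ containing $t$ contains $x$. For $j\le k$ this is (V1), and for $j>k$ it follows from $F(x)<F(t)-\omega\le d_j$, by \eqref{eq:sandwich}.

For part (ii), put $\theta=2L^2/(\mu\Lambda)$. By part (i) we may assume $\theta\le1$. Fix $z\in K\setminus\Gamma$. Choose $\xi_i\in\partial\rho_i(z)$, with $\|\xi_i\|\le L$ whenever $z\notin I_i$, and set $g_j=\sum_{i\ne j}\xi_i\in\partial G_j(z)$. If $z\notin I_j$ and $z\notin I_l$, then $\|g_j-g_l\|\le2L$. Strong convexity of $G_l$ and $G_l(z)>d_l$ then give, for all $x\in K$,
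\begin{align}
g_j\cdot(x-z)&\le G_l(x)-G_l(z)-\frac\mu2\|x-z\|^2+2L\|x-z\|\notag\\
&<G_l(x)-d_l+\frac{2L^2}{\mu}.\label{eq:exchange}
\end{align}

Keep $j$ fixed and choose $l$ in two ways. For $x\in\Gamma$, take $l$ from (V2). This gives $g_j\cdot(x-z)<2L^2/\mu$, and the inequality extends to $x\in K$ by taking convex combinations. For $x=c$, take $l\le k$ with $z\notin I_l$, which exists because $z\notin\Gamma$. Then $G_l(c)-d_l\le F(c)-d_k=-\Lambda$. Consequently every point $w=\theta c+(1-\theta)x$ with $x\in K$ satisfies
\[
g_j\cdot(w-z)<\frac{2L^2}\mu-\theta\Lambda=0\qquad\text{for all $j$ with }z\notin I_j .
\]

Given $t\in\Gamma$, use (V2) to pick such a $j$ with $t\in I_j$. Then also $g_j\cdot(t-z)\le G_j(t)-G_j(z)<0$, so $z\notin[w,t]$. Since $[w,t]\subseteq K$ and $z\in K\setminus\Gamma$ was arbitrary, $[w,t]\subseteq\Gamma$.
\end{proof}

Part (i) has the hypotheses of \citet[Theorem~1(iii)]{feng} and contains its conclusion. In part (ii), $L$ concerns a single summand, while $\mu$ and $\Lambda$ both accumulate over the sample. For bounded $\Gamma$, inclusion \eqref{eq:goal} implies
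\begin{equation}\label{eq:consequences}
d_H(\Gamma,K)\le d_H(\ker\Gamma,K)\le\theta\diam\Gamma,\qquad \vol(\ker\Gamma)\ge(1-\theta)^d\vol K,
\end{equation}
where $d_H$ denotes Hausdorff distance.

\section{Power Distances and Uniform Near-Convexity}\label{sec:power}

From now on $\rho(x,y)=\|x-y\|^\beta/\beta$ with $1\le\beta\le2$, and $m\ge2$, so that $\Gamma$ is compact. The factor $1/\beta$ does not affect $\Gamma$. If $k=m$ or $\Gamma$ is a point, then $\Gamma$ is convex. Exclude these cases and put
\[
n=m-k,\qquad \eta=\beta-1,\qquad b=1+\eta n,\qquad D=\diam\Gamma .
\]
The spread of the points $y_k,\dots,y_m$ away from a line enters through
\[
E=\min_{\text{lines }\ell}\ \sum_{i=k}^m\dist(y_i,\ell)^2,\qquad \mu_*=\eta n+(1-\eta)\Bigl(\frac{E}{D^2}-1\Bigr)_+ .
\]

\begin{theorem}[Near-convexity for all data and all dimensions]\label{thm:upper}
There is an absolute constant $C$ such that, for $1\le\beta\le2$,
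\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item $\displaystyle\theta(\Gamma)\le\min\Bigl\{1,\frac{100}{\mu_*^2}\Bigr\}\le\frac{121}{b^2}$;
\item $\displaystyle d_H(\Gamma,\conv\Gamma)\le\frac{C\,D}{n^{1/2}\,b^{3/2}}$.
\end{enumerate}
\end{theorem}

Both statements are scale invariant, so the proofs take $D=1$, and hence $\omega=1/\beta\le1$.

\subsection{Localization and the kernel bound}

The observations $y_1,\dots,y_{k-1}$ may be arbitrarily far from $\Gamma$. The next lemma shows that a distant observation never rejects a relevant candidate.

\begin{lemma}[Rejecting observations are nearby]\label{lem:local}
Let $R\ge1$. Suppose that $F(z)\le d_k+\omega$ and that $\|z-x\|\le R$ for all $x\in\Gamma$. If $z\notin I_j$, then $\|z-y_j\|\le R$, and every subgradient of $\rho_j$ at $z$ has norm at most $R$.
\end{lemma}

\begin{proof}
If $j\ge k$, then $y_j\in\Gamma$. If $j<k$, then
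\[
\rho_j(z)=F(z)-G_j(z)<d_k+\omega-d_j\le1/\beta,
\]
so $\|z-y_j\|<1$. In either case the subgradients have norm at most $R^\eta\le R$.
\end{proof}

Curvature comes from the Hessian formula also used in \citet[Appendix~C]{feng}. Along a line $\ell$ parametrized by arc length, at a point at distance $s>0$ from $y_i$, the second derivative of $\rho_i$ is
\begin{equation}\label{eq:second}
s^{\eta-1}\Bigl\{\eta+(1-\eta)\frac{\dist(y_i,\ell)^2}{s^2}\Bigr\}.
\end{equation}
The derivative of a convex function can only jump upward. A lower bound on \eqref{eq:second} therefore yields strong convexity even on segments that pass through $y_i$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
By \eqref{eq:sandwich} and convexity, $F\le d_k+\omega$ on $K$. Lemma~\ref{lem:local} with $R=1$ allows $L=1$ in Theorem~\ref{thm:kernel}(ii).

For $i\ge k$ and a point of $K\cap\ell$, we have $\dist(y_i,\ell)\le s\le1$. Thus \eqref{eq:second} is at least $\eta+(1-\eta)\dist(y_i,\ell)^2$. Each $G_j$ omits at most one of these $n+1$ terms, so $G_j$ and $F$ are $\mu_*$-strongly convex on $K$. Evaluating $F$ at the midpoint of a diameter of $\Gamma$ gives $F(c)\le d_k+\omega-\mu_*/8$. Hence $\Lambda\ge\mu_*/8-1$.

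If $\mu_*>10$, then $\Lambda\ge\mu_*/40$, and Theorem~\ref{thm:kernel}(ii) gives $\theta(\Gamma)\le80/\mu_*^2$. If $\mu_*\le10$, the claim is $\theta(\Gamma)\le1$. The last inequality in (i) follows from $b\le1+\mu_*\le1.1\max\{10,\mu_*\}$.
\end{proof}

\subsection{Distance to the convex hull}

Part (i) and \eqref{eq:consequences} give $d_H(\Gamma,K)\le121/b^2$, which does not decay at $\beta=1$. Part (ii) gains a factor $\sqrt{b/n}$, because the curvature has order $n$ in all directions but one. For a unit vector $e$, write $v_\perp=v-(v\cdot e)e$. The following lemma is proved in Appendix~\ref{app:curvature}.

\begin{lemma}[One weak direction]\label{lem:aniso}
Let $z\notin\Gamma$ satisfy $F(z)\le d_k+\omega$ and $\|z-x\|\le2$ for all $x\in\Gamma$. For every $g\in\partial F(z)$ there is a unit vector $e$ such that
\begin{equation}\label{eq:aniso}
g\cdot v+\frac n8\|v_\perp\|^2+\frac b8\|v\|^2\le3\|v\|\qquad\text{for all }v\in\Gamma-z .
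\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
Put $\kappa=n^{-1/2}b^{-3/2}$. Let $z_0\in K$ and $0<r<\dist(z_0,\Gamma)$, so that $r<1$. We must show $r\le C\kappa$.

Let $z$ minimize $F$ over the closed ball $B(z_0,r)$. It satisfies the hypotheses of Lemma~\ref{lem:aniso}. By optimality, some $g\in\partial F(z)$ has $g\cdot(w-z)\ge0$ for all $w\in B(z_0,r)$. Moreover $g\ne0$, since all global minimizers of $F$ lie in $\Gamma$. Taking $w=z_0-rg/\|g\|$ gives $g\cdot(z_0-z)\ge r\|g\|$. As $z_0\in\conv\Gamma$, there is $v\in\Gamma-z$ with
\[
\sigma:=g\cdot v\ge r\|g\|.
\]
By \eqref{eq:aniso}, $\sigma\le3\|v\|-\frac b8\|v\|^2\le18/b$. Therefore
\begin{equation}\label{eq:A}
r\le\frac{18}{b\|g\|}.
\end{equation}
Let $\gamma=|g\cdot e|$, with $e$ from Lemma~\ref{lem:aniso}.

\emph{Case 1: $\|g\|\ge\sqrt{nb}/32$.} Then \eqref{eq:A} gives $r\le576\kappa$.

\emph{Case 2: $\gamma\ge\max\{6,b/64\}$.} From $\gamma|v\cdot e|\le\sigma+\|g\|\|v_\perp\|$ and $\gamma\le\|g\|$ we obtain $\|v\|\le(\sigma+2\|g\|\|v_\perp\|)/\gamma$. Substituting on the right of \eqref{eq:aniso} and using $\gamma\ge6$ gives
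\[
\frac\sigma2\le\frac{6\|g\|}{\gamma}\|v_\perp\|-\frac n8\|v_\perp\|^2\le\frac{72\|g\|^2}{n\gamma^2}.
\]
Thus $r\le144\|g\|/(n\gamma^2)$. Multiplying by \eqref{eq:A} yields $r^2\le2592/(nb\gamma^2)$, so $r\le51\cdot64\,\kappa$.

\emph{Case 3: neither condition holds.} For any $w\in\Gamma-z$,
\[
|g\cdot w|\le\gamma\|w\|+\|g\|\|w_\perp\|\le\gamma\|w\|+\frac n{16}\|w_\perp\|^2+\frac{4\|g\|^2}{n},
\]
and $4\|g\|^2/n\le b/256$. Hence \eqref{eq:aniso} gives
\begin{equation}\label{eq:thin}
\frac n{16}\|w_\perp\|^2+\frac b8\|w\|^2\le(3+\gamma)\|w\|+\frac b{256}.
\end{equation}
If $b\ge384$, then $3+\gamma\le b/32$. Since $D=1$, some $w$ has $\|w\|\ge1/2$, and \eqref{eq:thin} would give $b/64\le b/256$. Thus $b<384$ and $\gamma<6$.

Now \eqref{eq:thin} and $\|w\|\le2$ imply $\|w_\perp\|\le18n^{-1/2}$. So $\Gamma$, and therefore $K$, lies within $18n^{-1/2}$ of the line $z+\R e$. Because $\Gamma$ is connected, its projection onto this line is an interval and equals the projection of $K$. Some point of $\Gamma$ thus has the same projection as $z_0$, which gives $r\le36n^{-1/2}\le36\cdot384^{3/2}\kappa$.
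\end{proof}

\subsection{The standard energy score}

At $\beta=1$, the term $E$ in Theorem~\ref{thm:upper}(i) gives the faster rate for data that are not nearly collinear. No moment condition is needed.

\begin{corollary}[Second-order near-convexity at $\beta=1$]\label{cor:iid}
Let $\beta=1$, $d\ge2$ and $\varepsilon\in(0,1)$, and let the observations be i.i.d.\ from a law $P$ with a Lebesgue density. Almost surely, $\theta(\Gamma)=O(m^{-2})$ and $d_H(\Gamma,\conv\Gamma)=O(m^{-2})$.
\end{corollary}

\begin{proof}
Here $n/m\to1-\varepsilon$ and $\omega=D$. Choose $R$ with $P(B(0,R))>\max\{3/4,1-\varepsilon\}$. Almost surely, for large $m$, this ball contains more than $\max\{3m/4,n\}$ observations. One of them has index at most $k$, so $d_k\le F(0)+mR$. For $\|t\|\ge R$, the triangle inequality gives
\[
F(t)-F(0)\ge\tfrac34m(\|t\|-2R)-\tfrac14m\|t\|=\tfrac12m(\|t\|-3R).
\]
By \eqref{eq:sandwich}, every $t\in\Gamma$ has $\|t\|\le5R+2D/m$. For $m\ge8$ it follows that $D\le20R$ and $\Gamma\subseteq B(0,10R)$.

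By absolute continuity, there is $\zeta>0$ such that, for every line $\ell$, the set $\{y\in B(0,10R):\dist(y,\ell)\le\zeta\}$ has probability at most $(1-\varepsilon)/3$. Each of these sets is cut from a fixed ball by one quadratic inequality, so they form a VC class. Their empirical frequencies therefore converge uniformly, almost surely \citep{vc}. Eventually each contains at most $n/2$ observations. Since $y_k,\dots,y_m\in B(0,10R)$, we get $E\ge n\zeta^2/2$ and $\mu_*\ge n\zeta^2/(800R^2)-1$. Apply Theorem~\ref{thm:upper}(i) and \eqref{eq:consequences}.
\end{proof}

\section{How Large Nonconvexity Can Be}\label{sec:lower}

The extremal examples start from the two-point configuration of \citet[Section~4]{feng}. Each point is repeated, and remote observations are added to adjust the vote threshold.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $d\ge2$, $1\le\beta<2$ and $1\le k<m$, and suppose that $m$ is even or $k\ge4$. Then some data set has $D>0$ and, for every choice of the minimizer $c$,
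\[
\theta(\Gamma)\ge\frac{c_0}{b^2},\qquad d_H(\Gamma,\conv\Gamma)\ge\frac{c_0D}{n^{1/2}\,b^{3/2}} .
\]
\end{theorem}

\begin{proof}
Drop the factor $1/\beta$ from $\rho$. Choose $k'\in\{1,2\}$ with the parity of $n$, and put $p=(n+k')/2$ and $q=k-k'$. Then $k'\le p\le n\le2p$ and $m=2p+q$. By hypothesis, $q=0$ or $q\ge2$.

Place $p$ observations at each of $\pm e_1$. If $q\ge2$, place the rest at $q$ equally spaced points of the circle of radius $T$ about $0$ in the $(e_1,e_2)$-plane, one of them at $Te_2$. Let
\[
V_T(t)=\sum_{\text{remote }i}\bigl(\|t-y_i\|^\beta-T^\beta\bigr).
\]
This convex function and its gradient vanish at $0$. Hence $V_T\ge0$ and $0$ minimizes $F$. On $B(0,4)$ the Hessian of $V_T$ is $O(qT^{\beta-2})$, so $V_T\to0$ uniformly there as $T\to\infty$. For remote $j$ we have $d_j-qT^\beta\ge\|y_j-e_1\|^\beta\to\infty$, whereas $F-qT^\beta$ stays bounded on $B(0,4)$. By (V1), all $q$ remote observations vote for every point of $B(0,4)$ once $T$ is large.

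Since $1\le k'\le p$, such a point is accepted exactly when at least one cluster votes for it. Write $x=|t_1|$, $h=\|(t_2,\dots,t_d)\|$, and
\[
\varphi(x,h)=p\{(1-x)^2+h^2\}^{\beta/2}+(p-1)\{(1+x)^2+h^2\}^{\beta/2}-p2^\beta .
\]
As $V_T(e_1)=V_T(-e_1)$, the acceptance condition is
\[
\varphi(x,h)+V_T(t)-V_T(e_1)\le0 .
\]
Thus, for large $T$, a given compact subset of $B(0,4)$ is accepted if $\varphi<0$ on it and rejected if $\varphi>0$ on it. On the sphere $\|t\|=4$ we have $\varphi\ge p(3^\beta-2^\beta)>0$. Star-shapedness about $0$ then gives $D\le8$.

Appendix~\ref{app:cluster} provides $x_1\in(0,1/2]$, $h_0\in(0,\sqrt3]$, $\Delta\in(0,h_0/2]$ and an absolute constant $c_1\in(0,1/2]$ such that
\begin{equation}\label{eq:witness}
\begin{gathered}
h_0\asymp\sqrt{b/n},\qquad \Delta\asymp h_0/b^2,\qquad \varphi(x_1,h_0+\Delta)<0,\\
\varphi>0\quad\text{on }[0,c_1\Delta]\times[h_0+\Delta/2,\,2h_0],
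\end{gathered}
\end{equation}
where $\asymp$ denotes equality up to absolute constant factors. For large $T$, the four points $\pm x_1e_1\pm(h_0+\Delta)e_2$ are accepted, so $\pm(h_0+\Delta)e_2\in K$. The ball of radius $c_1\Delta$ about $(h_0+\Delta)e_2$ is rejected. Hence $d_H(\Gamma,K)\ge c_1\Delta\asymp n^{-1/2}b^{-3/2}$.

The kernel is convex and invariant under $t\mapsto(-t_1,t_2,-t_3,\dots,-t_d)$, so it contains $t_2e_2$ whenever it contains $t$. The points $\pm(h_0+\Delta/2)e_2$ are rejected, and $\Gamma$ is star-shaped about $0$. The kernel therefore lies in the slab $|t_2|\le h_0+\Delta/2$. Comparing widths in direction $e_2$, a translate of $(1-\theta)K$ fits in the kernel only if
\[
\theta\ge\frac{\Delta/2}{h_0+\Delta}\asymp b^{-2}.\qedhere
\]
\end{proof}

\section{Certified Radial Reconstruction for $1\le\beta\le2$}\label{sec:recon}

For $1<\beta<2$, \citet[Theorem~2]{feng} encloses the radial function of $\Gamma$ in envelopes of width at most $\delta+2\widetilde Lh$. Here $\delta$ is the search tolerance, $\widetilde L$ is a data-dependent Lipschitz bound, and $h$ is the covering radius of the directions. Accuracy $\tau$ then takes order $\tau^{-(d-1)}$ directions. A second-order rate is obtained by enclosing each comparison set before counting votes, and by refining the directions near the observations, where the curvature can be unbounded.

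Let $d\ge2$ and $1\le k\le m$, assume the observations are not all equal, and translate so that $c=0$. If $\beta=1$, assume also that $0$ is not an observation.

\paragraph{Directions.}
Fix $0<\tau\le1$ and let $W=\{y_i/\|y_i\|_\infty:y_i\ne0\}$. Start with the facets of $[-1,1]^d$ as cells. Split a cell $Q$ of side $s$ into $2^{d-1}$ cells of side $s/2$ whenever
\[
s^2>\tau\{s+\dist(Q,W)\}.
\]
Let $\mathcal U$ be the set of centers of the final cells.

\paragraph{Enclosures.}
If $y_j=0$, then $\beta>1$ and $0$ is the unique minimizer of $G_j$. In that case $I_j=\{0\}$, and we set $\underline I_j=\overline I_j=\{0\}$. For every other $j$ and each $u\in\mathcal U$, bisect along the ray through $u$ to find $x_{ju}\in I_j$ within distance $\tau$ of the exit point. Choose $g_{ju}\in\partial G_j(x_{ju})$ and set
\begin{align*}
\underline I_j&=\conv\bigl(\{0\}\cup\{x_{ju}:u\in\mathcal U\}\bigr),\\
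\overline I_j&=\{t:G_j(x_{ju})+g_{ju}\cdot(t-x_{ju})\le d_j\text{ for all }u\in\mathcal U\}.
\end{align*}
Let $\underline\Gamma$ consist of the points in at least $k$ of the sets $\underline I_j$, and define $\overline\Gamma$ likewise.

\begin{theorem}[Second-order certified reconstruction]\label{thm:recon}
For $0<\tau\le1$,
\[
\underline\Gamma\subseteq\Gamma\subseteq\overline\Gamma,\qquad |\mathcal U|\le C_d\sqrt m\,\tau^{-(d-1)/2},
\]
where $C_d$ depends only on $d$. There are $A,\tau_0>0$, depending on the centered data and $\beta$, such that for all $\tau\le\tau_0$,
\[
(1-A\tau)\Gamma\subseteq\underline\Gamma,\qquad \overline\Gamma\subseteq(1+A\tau)\Gamma .
\]
In particular, $d_H(\underline\Gamma,\overline\Gamma)\le2A\tau\diam\Gamma$.
\end{theorem}

\begin{proof}
Convexity gives $\underline I_j\subseteq I_j\subseteq\overline I_j$, and counting votes preserves inclusions.

A split cell of side $s$ has $s>\tau$ and lies within $s^2/\tau$ of one of at most $m$ points. The number of such cells is therefore
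\[
O_d\bigl(\min\{s^{-(d-1)},\,m(s/\tau)^{d-1}\}\bigr).
\]
The sum over dyadic $s$ consists of two geometric series whose terms are at most $\sqrt m\,\tau^{-(d-1)/2}$. Each split creates $2^{d-1}$ cells, so this bounds $|\mathcal U|$.

Appendix~\ref{app:recon} proves $(1-A\tau)I_j\subseteq\underline I_j$ and $\overline I_j\subseteq(1+A\tau)I_j$ for every $j$. Dilation about the common center commutes with counting votes, so the same inclusions hold for $\Gamma$.
\end{proof}

\section{Scope and Endpoint Limitations}\label{sec:scope}

The constants have not been optimized. Theorem~\ref{thm:upper}(i) improves on star-shapedness once $\mu_*>10$, and the constant obtained in part (ii) is large. Theorem~\ref{thm:lower} omits $\beta=2$ and the case of odd $m$ with $k\le3$. It concerns worst-case data, and no lower bound under i.i.d.\ sampling is asserted.

Theorem~\ref{thm:recon} uses up to $m$ bisections per direction, where Feng's procedure uses one. Its gain is in the exponent of $1/\tau$ for fixed data. The extra assumption at $\beta=1$ excludes the degenerate segment of \citet[Appendix~A]{feng}, whose center is an observation. Scores that involve a refitted predictor are not considered.

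\section{Discussion}\label{sec:discussion}

For fixed $\varepsilon$ and $1<\beta\le2$, star centers occupy all but a fraction $O(d/m^2)$ of the volume of the convex hull, whatever the data. This is consistent with the shallow nonconvexity in Feng's simulations, although the constants here are too large to predict those small-sample values.

The endpoint $\beta=1$ behaves differently. In the worst case $\theta(\Gamma)$ does not tend to zero, and the relative Hausdorff gap decays only as $m^{-1/2}$. The two regimes meet when $(\beta-1)(m-k)$ has order one. By Theorem~\ref{thm:upper}(i), the slow regime requires the observations $y_k,\dots,y_m$ to concentrate near a line, relative to the size of the region.

\appendix

\section{Curvature Away from One Direction}\label{app:curvature}

This appendix proves Lemma~\ref{lem:aniso}, with $D=1$. Write $g=\sum_i\xi_i$ with $\xi_i\in\partial\rho_i(z)$. For $i\ge k$, choose a unit vector $u_i$ of which both $z-y_i$ and $\xi_i$ are multiples. This is possible also when $z=y_i$. Let $e$ be a leading unit eigenvector of $\sum_{i\ge k}u_iu_i^\top$. This positive semidefinite matrix has trace $n+1$, so its other eigenvalues are at most $(n+1)/2$. Hence
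\begin{equation}\label{eq:trace}
\sum_{i\ge k}\{\|v\|^2-(u_i\cdot v)^2\}\ge\frac{n+1}2\|v_\perp\|^2\qquad(v\in\R^d).
\end{equation}

Let $x=z+v\in\Gamma$, so that $\|v\|\le2$, and put $B_i=\rho_i(x)-\rho_i(z)-\xi_i\cdot v\ge0$. For $i\ge k$ there are two lower bounds on $B_i$.

First, the segment $[z,x]$ stays within distance $2$ of $y_i$, so \eqref{eq:second} is at least $\eta/2$ on it. Thus $B_i\ge\eta\|v\|^2/4$.

Second, let $x'$ be the projection of $x$ onto the line $z+\R u_i$, which contains $y_i$. Then
\[
\rho_i(x')\ge\rho_i(z)+\xi_i\cdot(x'-z)=\rho_i(z)+\xi_i\cdot v .
\]
Since $\|x'-y_i\|\le\|x-y_i\|\le1$ and $s^\eta\ge s$ on $[0,1]$,
\[
B_i\ge\rho_i(x)-\rho_i(x')=\int_{\|x'-y_i\|}^{\|x-y_i\|}s^\eta\,ds\ge\frac12\|x-x'\|^2=\frac12\{\|v\|^2-(u_i\cdot v)^2\}.
\]

By (V2), choose $l$ with $x\in I_l$ and $z\notin I_l$. The first bound gives $\sum_{i\ne l}B_i\ge\eta n\|v\|^2/4$. The second bound and \eqref{eq:trace} give $\sum_{i\ne l}B_i\ge n\|v_\perp\|^2/4-\|v\|$, because omitting one term costs at most $\|v\|^2/2\le\|v\|$. Averaging,
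\[
\sum_{i\ne l}B_i\ge\frac n8\|v_\perp\|^2+\frac{\eta n}8\|v\|^2-\frac12\|v\| .
\]
On the other hand,
\[
0>G_l(x)-G_l(z)=g\cdot v-\xi_l\cdot v+\sum_{i\ne l}B_i,
\]
and $\|\xi_l\|\le2$ by Lemma~\ref{lem:local}. Therefore
\[
g\cdot v+\frac n8\|v_\perp\|^2+\frac{\eta n}8\|v\|^2\le\frac52\|v\| .
\]
Adding $\|v\|^2/8\le\|v\|/4$ proves \eqref{eq:aniso}.

\section{The Two-Cluster Calculation}\label{app:cluster}

This appendix proves \eqref{eq:witness}. All implied constants are absolute. Define $h_0>0$ by $\varphi(0,h_0)=0$, that is,
\[
(1+h_0^2)^{\beta/2}=2^\eta\,\frac{2p}{2p-1}\le2^\beta .
\]
Then $h_0^2\le3$, and taking logarithms gives $h_0^2\asymp\eta+1/p\asymp b/n$.

Let $\psi(u,h)=(u^2+h^2)^{\beta/2}$. For $1/2\le u\le3/2$ and $h_0\le h\le2h_0$ we have $u^2+h^2\asymp1$, so
\[
\psi_u\asymp1,\qquad \psi_h\asymp h_0,\qquad \psi_{uu}=\beta(u^2+h^2)^{\beta/2-2}(\eta u^2+h^2)\asymp h_0^2 .
\]
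Now $\varphi(x,h)=p\psi(1-x,h)+(p-1)\psi(1+x,h)-p2^\beta$. On the rectangle $[0,1/2]\times[h_0,2h_0]$, which corresponds to points of $B(0,4)$, it follows that
\[
-\varphi_x(0,h)=\psi_u(1,h)\asymp1,\qquad \varphi_{xx}\asymp b,\qquad \varphi_h\asymp nh_0\asymp b/h_0\asymp\sqrt{nb}.
\]

By Taylor's formula, there are absolute constants $c_2\in(0,1/2]$ and $c_3>0$ such that $x_1=c_2/b$ satisfies $\varphi(x_1,h_0)\le-c_3/b$. Put $\Delta=c_4h_0/b^2$. Increasing $h$ from $h_0$ to $h_0+\Delta$ increases $\varphi$ by $O(c_4/b)$. Hence $\varphi(x_1,h_0+\Delta)<0$ for a sufficiently small absolute $c_4\in(0,1/2]$.

At points of the rectangle with $h\ge h_0+\Delta/2$, convexity in $x$ gives
\[
\varphi(x,h)\ge\varphi(0,h)+x\varphi_x(0,h)\ge c_5\sqrt{nb}\,\Delta-C_5x
\]
with absolute $c_5,C_5>0$. Since $nb\ge1$, this is positive for $x\le c_1\Delta$, where $c_1=\min\{1/2,\,c_5/(2C_5)\}$.

\section{Accuracy of the Componentwise Enclosures}\label{app:recon}

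Fix $j$ with $y_j\ne0$; for the other indices the enclosures are exact. Implied constants here may depend on the centered data and $\beta$, but not on $\tau$. Put $\gamma_j=d_j-G_j(0)\ge\rho_j(0)>0$. Then $I_j$ is a compact convex set with $0$ in its interior. Its exit point is consequently a Lipschitz function of $u\in\partial[-1,1]^d$ and is bounded away from $0$.

Let $x\in\partial I_j$. The ray through $x$ meets a final cell $Q$, with side $s\ge\tau/2$ and center $u$. Write $x'=x_{ju}$, $g'=g_{ju}$ and $\varrho=\dist(Q,W)$. Then $\|x-x'\|=O(s)$. We also have $\varrho=O(\|x-y_i\|)$ for every $i$. For $y_i\ne0$ this follows from
\[
\Bigl\|\frac{x}{\|x\|_\infty}-\frac{y_i}{\|y_i\|_\infty}\Bigr\|_\infty\le\frac{2\|x-y_i\|_\infty}{\|x\|_\infty},
\]
and for $y_i=0$ it holds because $\varrho$ is bounded.

Let $\xi,\xi'$ be subgradients of $\|\cdot\|^\beta/\beta$ at $w,w'$, where $\|w\|\ge\|w'\|$ and $w\ne0$. Then
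\[
\|\xi-\xi'\|\le3\|w\|^{\eta}\,\frac{\|w-w'\|}{\|w\|}.
\]
This is immediate if $w'=0$. Otherwise the two unit directions differ by at most $2\|w-w'\|/\|w\|$, and the lengths differ by $\|w\|^\eta-\|w'\|^\eta\le\|w\|^\eta(1-\|w'\|/\|w\|)$.

Apply this bound to each summand of $G_j$, and note that all subgradients are bounded on $I_j$. For every $g\in\partial G_j(x)$,
\[
(g-g')\cdot(x-x')=O\bigl(\min\{s,s^2/\varrho\}\bigr)=O\Bigl(\frac{s^2}{s+\varrho}\Bigr)=O(\tau),
\]
since $Q$ was not split. Moreover $0\le d_j-G_j(x')=O(\tau)$, and convexity gives
\[
g'\cdot(x-x')\le d_j-G_j(x')\le g\cdot(x-x').
\]
Writing $H(t)=G_j(x')+g'\cdot(t-x')$, we conclude that
\begin{equation}\label{eq:two}
g\cdot(x-x')=O(\tau),\qquad H(x)\ge d_j-O(\tau).
\end{equation}

For the inner set, $g\cdot x\ge G_j(x)-G_j(0)=\gamma_j$, so \eqref{eq:two} gives $g\cdot x'\ge(1-A\tau)\,g\cdot x$ for a suitable $A$. Because $G_j(0)<d_j$, every nonzero linear functional is a positive multiple of some $g\in\partial G_j(x)$ at a point $x\in\partial I_j$ maximizing it over $I_j$. Comparing support functions yields $(1-A\tau)I_j\subseteq\underline I_j$ when $A\tau\le1$.

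For the outer set, $H(0)\le G_j(0)=d_j-\gamma_j$. By \eqref{eq:two}, $H(x)-H(0)\ge\gamma_j/2$ for small $\tau$. After enlarging $A$, every $\lambda>A\tau$ satisfies
\[
H((1+\lambda)x)\ge d_j-O(\tau)+\lambda\gamma_j/2>d_j ,
\]
so $(1+\lambda)x\notin\overline I_j$. As $x\in\partial I_j$ was arbitrary, $\overline I_j\subseteq(1+A\tau)I_j$.

\end{document}
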